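# The Zero-One Equal Flow Problem: Feasibility and Near-Optimal Cost in Randomized Time $O^*(1.92^K)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The equal flow problem is a minimum cost flow problem in which each of $K$ pairs of arcs must carry a common flow. We study the integer problem in which the paired arcs have capacity one and the rest of the network is arbitrary. The best previous bound in terms of $K$ that we know comes from solving $2^K$ pure network problems.

We give a randomized algorithm whose running time is $(1105/576)^K<1.92^K$ times a polynomial in the input length and $1/\varepsilon$. With probability at least 3/4, it decides feasibility and, for a feasible instance, finds a solution whose excess cost is at most $\varepsilon$ times the gap between the optimum and the pure network bound. For polynomially bounded costs this gives an exact optimum.

A second algorithm allows equal flow sets of any fixed size, has a base below 2, and uses polynomial storage. It rests on a deterministic result: a polynomial of bounded degree in each variable, given by a small algebraic branching program, can be summed over $\{0,1\}^K$ exponentially faster than by enumeration.

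## KEY WORDS

Equal Flow Problem; Networks With Side Constraints; Integer Programming; Exponential Time Algorithms; Determinants

## I. INTRODUCTION

Ali, Kennington, and Shetty [3] solved the continuous equal flow problem through two kinds of pure network subproblems. Relaxations price out the side constraints, and restrictions fix the common flows. The scheduling models behind the problem, however, are integer models. In two duty period scheduling [22], a pair of arcs stands for the two halves of a split shift, which is worked in full or not at all.

When each pair carries zero or one, an optimum can be found by solving all $2^K$ restrictions. The premise of [3] is that equal flow constraints are simple enough to deserve their own algorithm. We prove a worst-case form of this premise for the zero-one problem: enumeration can be beaten by an exponential factor, whatever the size of the network.

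### 1.1 Problem Description

Let $A$ be the node-arc incidence matrix of a network with $m$ nodes and $n$ arcs. Let $b,c,u$ be integer vectors, written in binary, with $u_1=\dots=u_{2K}=1$. Problem P1 is

$$
\begin{aligned}
\text{Minimize}\quad & cx\\
\text{s.t.}\quad & Ax=b,\\
& x_k=x_{K+k},\qquad k=1,\dots,K,\\
& 0\le x\le u,\quad x \text{ integer}.
\end{aligned}
$$

In the more general problem P2, the pairs are replaced by disjoint nonempty sets $J_1,\dots,J_K$. Each set contains at most $d$ arcs of capacity one, all of which must carry the same flow. The arcs in these pairs or sets are called *special*.

Dropping the side constraints gives the pure network problem P0. We write $v_0$ for its optimal value, $v^*$ for that of P1 or P2, and $C=\max_j|c_j|$.

### 1.2 Survey of Related Literature

Sahni [20] showed that integer equal flow is NP-hard. It remains so with unit capacities [12, Problem ND35]. Ahuja, Orlin, Sechi, and Zuddas [2] treated a single equal flow set. Meyers and Schulz [18] proved strong inapproximability, and polynomial solvability for a fixed number of sets. Mixed-integer programs with $K$ integer variables can now be solved in time $2^{O(K)}$ times a polynomial [23]. For zero-one variables, enumeration already meets that bound.

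Enumeration can be beaten for the intersection of a fixed number of linear matroids, by combining determinantal sieving [9] with monotone local search [11]. It essentially cannot be beaten for three matroids given by oracles [7]. The positive result needs a subroutine that is exponential only in the number of elements selected. For closely related problems on principal minors, that subproblem is W[1]-hard [10]. Our method needs no such subroutine.

Koana and Kumabe [14] and Curticapean [5] recently broke the $2^n$ barrier for directed Hamiltonicity and for the permanent. Subexponential algorithms have also appeared for sparse constraint satisfaction (see [24]), and from these for Hamiltonicity and bounded-size set cover [15]. They are preferable for instances of P1 that have a Boolean encoding of size $O(K)$. We know of no such encoding for general networks, in which long paths compete for capacity.

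Several of our ingredients are borrowed:

- Searching Hamming balls around a sparse set of centers follows Dantsin et al. [6].
- Determinants with random entries follow Lovász [16], with costs recorded in an exponent as in [4].
- Reordering a solution to obtain a narrow cut is in the spirit of Nederlof [19]. Varying the order is also central to [5].
- The rotation in Proposition 4 is the device of the cycle lemma [8].

### 1.3 Objective of the Investigation

In Theorems 1 and 2, the tolerance $\varepsilon\in(0,1]$ is rational, and "poly" denotes a polynomial in the input length and $1/\varepsilon$.

**Theorem 1.** *There is a randomized algorithm for P1 using time $(1105/576)^K\,\mathrm{poly}$ and storage $1.36^K\,\mathrm{poly}$. Any vector it returns is feasible. If P1 is feasible, then with probability at least $3/4$ it returns an $x$ with*
$$cx-v^*\le\varepsilon\,(v^*-v_0).$$

Repetition reduces the failure probability geometrically. If $c\ge0$, the conclusion gives $cx\le(1+\varepsilon)v^*$. We will show that $v^*-v_0\le mnC$. Hence $\varepsilon=1/(mnC+1)$ gives an exact optimum, at the price of a factor polynomial in $C$.

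**Theorem 2.** *For each fixed $d$ there is a $\xi_d<2$ such that P2 can be solved, with the same guarantees, in randomized time $\xi_d^K\,\mathrm{poly}$ and storage $\mathrm{poly}$.*

Theorem 2 follows from a general result on branching programs, which are defined in Section II.

**Theorem 3.** *For each fixed $d$ there is a $\xi_d<2$ with the following property. Let $P(z_1,\dots,z_K)$ have degree at most $d$ in each variable and be given by a branching program of order $w$ over a commutative ring. Then $\sum_{y\in\{0,1\}^K}P(y)$ can be computed deterministically in $\xi_d^K(Kw)^{O_d(1)}$ operations, storing polynomially many ring elements.*

## II. THE PAIRING ALGORITHM

Let $R$ be a commutative ring with identity. A *branching program* of order $w$ consists of a row vector $\l$, a column vector $\nu$, and a strictly upper triangular $w\times w$ matrix $\Gamma$ whose entries are affine in $z_1,\dots,z_K$. We denote the row vector by $\lambda$. The program computes
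$$P=\lambda(I+\Gamma+\dots+\Gamma^{w-1})\nu .$$

**Proposition 1 (Mahajan and Vinay [17]).** *The determinant of an $N\times N$ matrix with affine entries over $R$ has a branching program of order $O(N^3)$, constructible in polynomially many operations.*

**Proposition 2.** *From a branching program for $P$ one can compute, in polynomially many operations, matrices $M_1,\dots,M_K$ and a vector $\mu$ such that the homogeneous part of $P$ of each degree $D$ is $\lambda\left(\sum_kz_kM_k\right)^D\mu$.*

**Proof.** Write $\Gamma=\Gamma_0+\sum_kz_k\Gamma_k$ and put $\Omega=\sum_{i<w}\Gamma_0^i$. Every product of $w$ strictly upper triangular matrices vanishes. Thus, in the expansion of $\sum_i\Gamma^i$, the terms with exactly $D$ nonconstant factors sum to $(\Omega\sum_kz_k\Gamma_k)^D\Omega$. Take $M_k=\Omega\Gamma_k$ and $\mu=\Omega\nu$. ∎

For the rest of this section $R$ has characteristic two and $h\ge1$. Let $\mathcal E_h(P)$ be the sum of the coefficients of the monomials of degree $2h$ in which every exponent is even. Our aim is to compute $\mathcal E_h(P)$.

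A *word* $\omega\in\{1,\dots,K\}^{2h}$ has weight $\lambda M_{\omega_1}\cdots M_{\omega_{2h}}\mu$. A *diagram* is a word together with a partition of its positions into $h$ pairs, called *links*, each joining two equal letters. A diagram has the weight of its word.

**Proposition 3.** *$\mathcal E_h(P)$ is the total weight of all diagrams.*

**Proof.** By Proposition 2, $\mathcal E_h(P)$ is the total weight of the words in which every letter occurs an even number of times. No other word has a diagram. The number of ways to pair $2j$ occurrences of a letter is $1\cdot3\cdots(2j-1)$, which is odd. So each such word is counted once in $R$. ∎

We shall read the positions of a diagram one at a time. A link is *open* when exactly one of its ends has been read. Reading from left to right may leave all $h$ links open, and recording their letters would save nothing over enumeration. We therefore let the reading order depend on the diagram. The weights can cancel, so every diagram must still be counted exactly once.

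Put $a=\lceil3h/4\rceil$. A diagram is *thin* if, read from left to right, it never has $a$ open links. For any other diagram, let $\tau$ be the first position after which $a$ links are open, and call those links *old*. Note that $\tau\ge a$.

Give each position after $\tau$ the score $-2$ if it ends an old link, and $+3$ otherwise. Let $S_j$ be the total score of positions $\tau+1,\dots,j$, with $S_\tau=0$. Then
$$S_{2h}=3(2h-\tau-a)-2a=6h-3\tau-5a\le6h-8a\le0. \tag{1}$$
Let $\sigma$ be the least $j\in\{\tau,\dots,2h\}$ that maximizes $S_j$. The pair $(\tau,\sigma)$ is the *class* of the diagram.

To any pair $(\tau,\sigma)$ with $a\le\tau\le\sigma\le2h$, associate the reading order
$$
\underbrace{1,\dots,\tau}_{\text{segment I}},\qquad
\underbrace{\sigma+1,\dots,2h}_{\text{segment II}},\qquad
\underbrace{\tau+1,\dots,\sigma}_{\text{segment III}}.
$$
During the reading, let $X$ be the multiset of letters on open links whose read end is in segment I. Let $Y$ be the multiset of letters on the other open links. After segment I and $i$ further positions have been read, put
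$$\psi=3i-5(a-|X|).$$

**Proposition 4.** *A diagram has class $(\tau,\sigma)$ if and only if it passes the following tests when read in the associated order:*

*(i) $|X|<a$ after each of the positions $1,\dots,\tau-1$, and $|X|=a$ after position $\tau$;*

*(ii) $\psi\le0$ after each position of segment II;*

*(iii) $\psi<6h-3\tau-5a$ just before each position of segment III.*

*In that case, throughout the reading,*
$$2|X|+3|Y|\le2a. \tag{2}$$

**Proof.** Test (i) is the definition of $\tau$. Assume it holds. Of the $i$ positions read after segment I, exactly $a-|X|$ end old links. So $\psi$ is the total score of these $i$ positions.

After position $j$ of segment II we have $\psi=S_j-S_\sigma$. Thus (ii) says that $S_j\le S_\sigma$ for all $j>\sigma$.

Just before position $j+1$ of segment III we have $\psi=S_{2h}-S_\sigma+S_j$. By (1), test (iii) says that $S_j<S_\sigma$ for $\tau\le j<\sigma$. Together, (ii) and (iii) say that $\sigma$ is the least maximizer.

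During segment I, (2) holds because $Y$ is empty and $|X|\le a$. Afterwards $\psi\le0$ at all times, by (ii), (iii), and (1). Also $|Y|\le i-(a-|X|)$. Hence
$$2|X|+3|Y|\le 3i-3a+5|X|=2a+\psi\le2a. \qquad ∎$$

The algorithm keeps a table of row vectors $T(X,Y)$, indexed by pairs of *sets* of letters. Absent entries are zero. We write $\triangle$ for symmetric difference and $e_p$ for the $p$-th unit column vector.

To *read a position*, build a new table. For every stored $(X,Y)$ and every letter $k$, add $T(X,Y)M_k$ to the following new entries:

- in segment I, to $(X\triangle\{k\},Y)$;
- in segments II and III, to $(X,Y\triangle\{k\})$, and also to $(X\setminus\{k\},Y)$ if $k\in X$.

**ALG 1 PAIRING ALGORITHM**

*Step 1 (Thin Diagrams).* Start with $T(\emptyset,\emptyset)=\lambda$. Read $2h$ positions by the rule for segment I, discarding entries with $|X|\ge a$. Record $T(\emptyset,\emptyset)\mu$.

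*Step 2 (Other Diagrams).* For all $a\le\tau\le\sigma\le2h$ and all $p,q\in\{1,\dots,w\}$, perform 2a–2c. At each moment, discard the entries that violate (2) or an applicable test of Proposition 4.

- 2a. Start with $T(\emptyset,\emptyset)=\lambda$. Read segment I, and multiply all entries on the right by $e_pe_q^{\mathsf T}$.
- 2b. Read segment II, and multiply all entries on the right by $\mu e_p^{\mathsf T}$.
- 2c. Read segment III, and record $T(\emptyset,\emptyset)e_q$.

*Step 3 (Output).* Return the sum of the recorded values.

**Proposition 5.** *ALG 1 returns $\mathcal E_h(P)$. Its operation count and storage are at most $8^h(1105/1024)^K$ times a polynomial in $K,h,w$.*

**Proof.** First consider the same procedure with multisets. On reading a letter $k$, it may open a link or close an open link carrying $k$. A move that removes $k$ from $X$ or $Y$ is multiplied by the multiplicity of $k$ there, which counts the choices of link.

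For a fixed reading order, the runs from the empty state back to the empty state, together with these choices, correspond bijectively to diagrams. Step 1 retains exactly the thin diagrams. By Proposition 4, Step 2 retains exactly the diagrams of class $(\tau,\sigma)$.

For a given word, let $M_{\rm I},M_{\rm II},M_{\rm III}$ be the matrix products along the three segments. Step 2 assigns it the weight
$$
\sum_{p,q}(\lambda M_{\rm I}e_p)(e_q^{\mathsf T}M_{\rm II}\mu)(e_p^{\mathsf T}M_{\rm III}e_q)
=\lambda M_{\rm I}M_{\rm III}M_{\rm II}\mu ,
$$
which is its true weight. By Proposition 3, the multiset procedure returns $\mathcal E_h(P)$.

Suppose a multiplicity in $X$ or in $Y$ reaches two along a sequence of moves ending at the empty state. Some later move lowers it from two to one, and that move has coefficient $2=0$. Such sequences may therefore be omitted. The remaining moves are exactly those of ALG 1.

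Finally, every stored pair satisfies (2). The number of such pairs is at most
$$
\sum_{X,Y}4^{\,2a-2|X|-3|Y|}
=16^a\left(\tfrac{17}{16}\right)^K\left(\tfrac{65}{64}\right)^K
\le8^{h+1}\left(\tfrac{1105}{1024}\right)^K. \qquad ∎
$$

## III. THE LOWER BOUND

This section applies to both P1 and P2. If P0 is infeasible there is nothing to do. Otherwise compute, in polynomial time [1], an integer optimum $x^0$ of P0 and reduced costs $\bar c=c-\pi A$ such that
$$x^0_j<u_j\ \Rightarrow\ \bar c_j\ge0,\qquad x^0_j>0\ \Rightarrow\ \bar c_j\le0 .$$

Replace each arc $j$ by $\min(n,u_j-x^0_j)$ forward copies of length $\bar c_j$ and $\min(n,x^0_j)$ backward copies of length $-\bar c_j$. Let $E$ be the set of these *residual arcs*, and put $N=|E|\le2n^2$. All lengths $\ell_e$ are nonnegative, and each special arc has exactly one residual arc.

A set $F\subseteq E$ is *balanced* if its indegree equals its outdegree at every node. Let $x(F)$ be $x^0$ with one unit added for each forward copy in $F$ and one unit subtracted for each backward copy.

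A balanced set $F$ is *admissible* if $x(F)$ satisfies the side constraints. In that case $y(F)\in\{0,1\}^K$ denotes its vector of common flows.

**Proposition 6.** *If $F$ is balanced, then $x(F)$ is feasible for P0 and $cx(F)=v_0+\ell(F)$. If the equal flow problem is feasible, there is an admissible $F^*$ with $\ell(F^*)=v^*-v_0\le mnC$.*

**Proof.** The numbers of copies ensure that $0\le x(F)\le u$. Balance gives $A(x(F)-x^0)=0$, so
$$c(x(F)-x^0)=\bar c(x(F)-x^0)=\ell(F).$$

Let $x^*$ be an optimal equal flow. Decompose the integer circulation $x^*-x^0$ into unit flows on simple cycles that agree with it in sign. Each cycle has nonnegative length.

Each special arc lies on at most one of the cycles, so at most $n$ cycles contain a special arc. Keep only those. They can be placed on distinct copies, giving a balanced set $F^*$ for which $x(F^*)$ agrees with $x^*$ on the special arcs.

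Thus $F^*$ is admissible and $\ell(F^*)\le v^*-v_0$. Equality follows from the optimality of $x^*$. Each retained cycle changes the cost by at most $mC$. ∎

We next round the lengths. A *threshold* $\gamma$ is either zero or the length of a residual arc. Given $\gamma$, put $E_\gamma=\{e:\ell_e\le\gamma\}$ and
$$\rho_e=\lfloor N\ell_e/(\varepsilon\gamma)\rfloor\qquad(e\in E_\gamma),$$
with $\rho_e=0$ if $\gamma=0$. Every $F\subseteq E_\gamma$ has $\rho(F)\le N^2/\varepsilon$.

Let $\gamma^*$ be the largest length in $F^*$, or zero if $F^*$ is empty.

**Proposition 7.** *Let $\gamma=\gamma^*$. If $F\subseteq E_\gamma$ and $\rho(F)\le\rho(F^*)$, then $\ell(F)\le(1+\varepsilon)(v^*-v_0)$.*

**Proof.** If $\gamma=0$, then $\ell(F)=0$. Otherwise
$$\ell(F)\le\frac{\varepsilon\gamma}{N}\,(\rho(F)+N)\le\ell(F^*)+\varepsilon\gamma\le(1+\varepsilon)\ell(F^*). \qquad ∎$$

## IV. THE UPPER BOUND

As in [3], let $g(y)$ be the optimal value of the *restriction* in which the common flows are fixed at $y\in\{0,1\}^K$. This is a pure network problem, so it has an integer optimum whenever it is feasible. For every admissible $F$,
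$$v^*\le g(y(F))\le v_0+\ell(F). \tag{3}$$
We now construct a determinant that screens many restrictions at once.

Let $W$ be the $E\times E$ matrix whose entry $(e,f)$ is an indeterminate $r_{ef}$ if the head of $e$ is the tail of $f$, and is zero otherwise. Write $W[F]$ for its principal submatrix on $F$, with $\det W[\emptyset]=1$.

**Proposition 8.** *Over any field, $\det W[F]$ is a nonzero polynomial if and only if $F$ is balanced. Determinants of different sets have no monomial in common.*

**Proof.** The nonzero terms correspond to permutations of $F$ that send each arc to an arc leaving its head. Such a permutation exists exactly when $F$ is balanced. Its monomial determines both $F$ and the permutation, so nothing cancels. ∎

Fix a threshold $\gamma$, and for P1 put $J_k=\{k,K+k\}$. For each $k$ choose two affine polynomials $\phi_{k,0},\phi_{k,1}$ in $z_k$. With a new indeterminate $t$, define $\alpha_e$ and $\beta_e$ as follows.

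- If $e$ is the residual arc of a special arc $j\in J_k$, put $\alpha_e=\phi_{k,x^0_j}$ and $\beta_e=t^{\rho_e}\phi_{k,1-x^0_j}$.
- For every other $e$, put $\alpha_e=1$ and $\beta_e=t^{\rho_e}$.
- In either case, put $\beta_e=0$ instead if $e\notin E_\gamma$.

Let $\Phi=\det(\operatorname{diag}\alpha+(\operatorname{diag}\beta)W)$. Linearity of the determinant in each row gives
$$
\Phi=\sum_{\substack{F\subseteq E_\gamma\\ \text{balanced}}}t^{\rho(F)}\det W[F]\ \prod_{k=1}^K\prod_{j\in J_k}\phi_{k,x_j(F)}. \tag{4}
$$

Now consider P1 and a *center* $s\in\{0,1\}^K$. Let $\Phi_s$ be the determinant obtained by taking $\phi_{k,s_k}=1$ and $\phi_{k,1-s_k}=z_k$. Distances below are Hamming distances.

**Proposition 9.** *The polynomial $Q_s(t)=\mathcal E_h(\Phi_s)$ is the sum of $t^{\rho(F)}\det W[F]$ over all admissible $F\subseteq E_\gamma$ for which $y(F)$ is at distance $h$ from $s$.*

**Proof.** In the term of $F$ in (4), the exponent of $z_k$ is the number of arcs in the $k$-th pair whose flow differs from $s_k$. It is even exactly when the two flows are equal. If all exponents are even, their sum is twice the distance from $s$ to $y(F)$. ∎

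We substitute independent uniform values for the $r_{ef}$ from a field $\mathbb F$ of characteristic two, with $10N\le|\mathbb F|\le20N$. We then compute in the ring
$$R=\mathbb F[t]/(t^{\lfloor N^2/\varepsilon\rfloor+1}).$$
The field can be constructed, and each ring operation performed, in time poly. No term of (4) is lost by the truncation.

A nonzero polynomial of total degree at most $N$ vanishes at a uniform random point with probability at most $N/|\mathbb F|$ [21]. Together with Proposition 8, this gives the following.

**Proposition 10.** *For any fixed nonempty family of balanced sets, the sum of $\det W[F]$ over the family remains nonzero after substitution with probability at least $9/10$.*

## V. THE ALGORITHM

**ALG 2 ALGORITHM FOR THE ZERO-ONE EQUAL FLOW PROBLEM**

*Step 0 (Initialization).* If $K<8$, solve all restrictions and stop. Otherwise solve P0, stopping if it is infeasible. Construct $E$, choose the values $r_{ef}$, and set $h\leftarrow\lfloor(K+1)/9\rfloor$. Perform Steps 1 and 2 for every threshold $\gamma$.

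*Step 1 (Screen Centers).* Draw $\lceil2^{K+1}/\binom Kh\rceil$ centers independently and uniformly. For each, compute $Q_s$ by Propositions 1 and 2 and ALG 1. Retain a center whose $Q_s$ has a nonzero term of least degree. If every $Q_s$ is zero, proceed to the next threshold.

*Step 2 (Compute Upper Bounds).* Solve the restriction for every $y$ at distance $h$ from the retained center.

*Step 3 (Output).* Return the cheapest flow found, or report that none was found.

**Proof of Theorem 1.** Every returned flow solves a restriction and is therefore feasible.

Suppose P1 is feasible, and consider the threshold $\gamma^*$. A random center is at distance $h$ from $y(F^*)$ with probability $\binom Kh2^{-K}$. So Step 1 draws such a center except with probability at most $e^{-2}$.

The centers are independent of the $r_{ef}$. By Propositions 9 and 10, the coefficient of $t^{\rho(F^*)}$ for the first such center is nonzero except with probability at most $1/10$. The two failure probabilities sum to less than $1/4$.

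If neither failure occurs, the retained center has a nonzero term of degree at most $\rho(F^*)$. By Proposition 9, there is an admissible $F\subseteq E_{\gamma^*}$ with $\rho(F)\le\rho(F^*)$ whose vector $y(F)$ is examined in Step 2. By (3) and Proposition 7, the returned flow costs at most
$$v_0+(1+\varepsilon)(v^*-v_0)=v^*+\varepsilon(v^*-v_0).$$

It remains to bound the work. The ratio of the $i$-th term of $\sum_i\binom Ki8^{-i}=(9/8)^K$ to the preceding term is $(K-i+1)/(8i)$. So a largest term occurs at $i=h$, and
$$\frac{8^h(9/8)^K}{K+1}\le\binom Kh\le8^h(9/8)^K. \tag{5}$$

There are at most $N+1$ thresholds. For each, Step 1 draws at most $3(K+1)(16/9)^K8^{-h}$ centers. By Proposition 5, its time is
$$
\left(\frac{16}{9}\right)^K8^{-h}\cdot8^h\left(\frac{1105}{1024}\right)^K\mathrm{poly}
=\left(\frac{1105}{576}\right)^K\mathrm{poly}.
$$

By (5), Step 2 solves $O(1.42^K)$ pure network problems, since $8^{1/9}\cdot9/8<1.42$. Centers and restrictions are processed one at a time, so the storage is that of ALG 1. The stated bound follows from $8^{1/9}\cdot1105/1024<1.36$. ∎

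## VI. LARGER EQUAL FLOW SETS

For larger sets we replace the random centers by a perfect code, and the tables by a factorization of each term.

**Proof of Theorem 3.** Put $p=4d^2$ and $\kappa=\binom{p+d}{d}$, so that $\kappa\ge5$. Choose $B$ such that $B+1$ is a power of two and
$$B+1\ge(8\kappa)^\kappa .$$
These constants depend only on $d$. By fixing fewer than $B$ variables in all possible ways, we may assume that the variables form $G$ groups of size $B$. We may also assume $G\ge4d$, since otherwise enumeration suffices.

*Centers.* The Hamming code [13] has $2^B/(B+1)$ words, and every binary word of length $B$ is within distance one of exactly one of them. Let $s$ range over the concatenations of $G$ codewords. Obtain $P_s$ from $P$ by replacing $z_k$ with $1-z_k$ whenever $s_k=1$. This preserves the degree bounds and the order of the program.

For $i=(i_1,\dots,i_G)\in\{0,\dots,B\}^G$, obtain $P_{s,i}(\theta_1,\dots,\theta_G)$ from $P_s$ as follows. In group $g$, set variable number $i_g$ to $\theta_g$ and the others to zero. If $i_g=0$, set the whole group to zero. Then
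$$\sum_yP(y)=\sum_s\sum_iP_{s,i}(1,\dots,1). \tag{6}$$

*Patterns.* Fix $s$. By Proposition 2, the part of $P_{s,i}$ of degree $D$ has the form
$$\lambda\Big(\sum_g\theta_gM_{g,i_g}\Big)^D\mu,\qquad M_{g,0}=0 .$$
For each $D\le dG$, fix a decomposition $D=D_1+\dots+D_p$ with $0\le D_j\le\lceil dG/p\rceil$. Expanding over the $p+1$ boundary indices gives $w^{p+1}$ terms. Each is a constant, independent of $i$, times a product $f_1\cdots f_p$. Here $f_j$ is a specified entry of $(\sum_g\theta_gM_{g,i_g})^{D_j}$.

The polynomial $P_{s,i}$ has degree at most $d$ in each variable. Its value at $(1,\dots,1)$ is therefore the sum of the coefficients of the monomials whose exponents are all at most $d$. This is a linear functional, and we apply it separately to each product $f_1\cdots f_p$.

A *pattern* is a nonnegative integer array $(\delta_{jg})$ satisfying
$$\sum_g\delta_{jg}=D_j\ \text{ for all } j,\qquad\sum_j\delta_{jg}\le d\ \text{ for all } g .$$
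There are at most $\kappa^G$ patterns. The functional applied to $f_1\cdots f_p$ is the sum over patterns of $\prod_j\chi_j(i)$, where $\chi_j(i)$ is the coefficient of $\prod_g\theta_g^{\delta_{jg}}$ in $f_j$. The factor $\chi_j(i)$ depends on $i_g$ only if $\delta_{jg}>0$.

*Evaluating a factor.* For an exponent vector $\delta$ with sum $l$, let $H(\delta)$ be the matrix coefficient of $\theta^\delta$ in $(\sum_g\theta_gM_{g,i_g})^l$. It is immediate for $l\le1$. Otherwise
$$H(\delta)=\sum_{\delta'}H(\delta')H(\delta-\delta'),$$
where $\delta'$ ranges over the at most $2^l$ vectors $0\le\delta'\le\delta$ with sum $\lfloor l/2\rfloor$.

Each call makes at most $2^{l+1}$ recursive calls with sums at most $\lceil l/2\rceil$. So there are $4^l\,l^{O(1)}$ calls in all. As $D_j\le G$, each $\chi_j(i)$ can be evaluated in $4^G(Kw)^{O(1)}$ operations and polynomial storage.

*Summing over $i$.* Fix a pattern and put $q=\lfloor G/\kappa\rfloor$. Call $\{j:\delta_{jg}>0\}$ the *type* of group $g$. A type has at most $d$ elements, and there are at most $\kappa$ types. Hence some set $U$ of $q$ groups has a common type $Z$.

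The number of groups whose type meets $Z$ is at most
$$\sum_{j\in Z}D_j\le d\,(dG/p+1)=G/4+d\le G/2 .$$
Since $q\le G/4$, we can choose a set $V$ of $q$ groups, disjoint from $U$, whose types avoid $Z$.

Factors with $j\in Z$ do not depend on $i_V$, and the other factors do not depend on $i_U$. Thus, for each setting of the indices outside $U\cup V$,
$$
\sum_{i_U,i_V}\prod_j\chi_j(i)
=\Big(\sum_{i_U}\prod_{j\in Z}\chi_j(i)\Big)\Big(\sum_{i_V}\prod_{j\notin Z}\chi_j(i)\Big).
$$
The whole sum over $i$ therefore needs at most
$$p(B+1)^{G-q}\le p(B+1)^{G+1}(8\kappa)^{-G}$$
factor evaluations.

*Total work.* Multiply the numbers of centers, patterns, factor evaluations, and operations per evaluation. Up to a factor $(Kw)^{O_d(1)}$, the cost of (6) is
$$
\Big(\frac{2^B}{B+1}\Big)^G\kappa^G\,\frac{(B+1)^G}{(8\kappa)^G}\,4^G=2^{(B-1)G}.
$$
Every loop keeps only its indices and a running sum. The theorem holds with $\xi_d=2^{1-1/B}$. ∎

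**Proof of Theorem 2.** In (4), take $\phi_{k,1}=z_k$ and $\phi_{k,0}=1-z_k$. Then $\Phi$ has degree at most $d$ in each $z_k$. At a point $y\in\{0,1\}^K$, the product in (4) is one if $F$ is admissible with $y(F)=y$, and zero otherwise. Hence
$$\sum_y\Phi(y)=\sum_{\substack{F\subseteq E_\gamma\\ \text{admissible}}}t^{\rho(F)}\det W[F].$$

Choose the $r_{ef}$ as before, and compute this sum for each threshold by Proposition 1 and Theorem 3. If it is nonzero, select the lowest power of $t$ with a nonzero coefficient.

Fix $y_1,\dots,y_K$ in turn so that this coefficient stays nonzero in the sum over the remaining variables. One of the two values always works, and one further application of Theorem 3 identifies it. Solve the restriction for the resulting $y$, and return the best flow over all thresholds.

Suppose P2 is feasible. For $\gamma=\gamma^*$, Proposition 10 shows that, with probability at least $9/10$, the selected power is at most $\rho(F^*)$. In that event $y=y(F)$ for an admissible $F\subseteq E_\gamma$ with $\rho(F)\le\rho(F^*)$. Inequality (3) and Proposition 7 give the required cost. ∎

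Theorem 3 is not specific to networks. For example, over any field it evaluates
$$\sum_{y\in\{0,1\}^K}\det\Big(H_0+\sum_ky_kH_k\Big)$$
in $\xi_d^K$ times polynomially many operations whenever $H_1,\dots,H_K$ have rank at most $d$. Indeed, the degree of this determinant in $y_k$ is at most the rank of $H_k$.

## VII. SUMMARY AND CONCLUSIONS

On an arbitrary network with $K$ unit capacity pairs, the integer equal flow problem can be solved to a prescribed tolerance in randomized time $1.92^K\,\mathrm{poly}$. It can be solved exactly within that bound when the costs are polynomially bounded. The saving comes from the form of the side constraints. Each pair enters a determinant only twice, which allows a whole Hamming sphere of restrictions to be screened exponentially faster than it can be listed. A smaller exponential saving holds, with polynomial storage, for equal flow sets of any fixed size.

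These are worst-case results, and no computational tests were made. The constants $\xi_d$ obtained here are extremely close to 2. We have not beaten $2^K$ for exact optimization with arbitrary binary costs, nor derandomized the flow algorithms. We also do not know whether P1 can be solved in time $2^{o(K)}\,\mathrm{poly}$ on networks of unrestricted size.

## REFERENCES

1. Ahuja, R., T. Magnanti, and J. Orlin, *Network Flows*, Prentice Hall, (1993).
2. Ahuja, R., J. Orlin, G. Sechi, and P. Zuddas, "Algorithms for the Simple Equal Flow Problem", *Management Science*, 45, 1440–1455, (1999).
3. Ali, I., J. Kennington, and B. Shetty, "The Equal Flow Problem", Research Report 511, Center for Cybernetic Studies, University of Texas at Austin, (1985).
4. Camerini, P., G. Galbiati, and F. Maffioli, "Random Pseudo-Polynomial Algorithms for Exact Matroid Problems", *Journal of Algorithms*, 13, 258–273, (1992).
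5. Curticapean, R., "Get Permanent Results Faster by Counting Stars", arXiv:2611.03636, (2026).
6. Dantsin, E., et al., "A Deterministic $(2-2/(k+1))^n$ Algorithm for $k$-SAT Based on Local Search", *Theoretical Computer Science*, 289, 69–83, (2002).
7. Doron-Arad, I., A. Kulik, and H. Shachnai, "You (Almost) Can't Beat Brute Force for 3-Matroid Intersection", arXiv:2412.02217, (2024).
8. Dvoretzky, A., and T. Motzkin, "A Problem of Arrangements", *Duke Mathematical Journal*, 14, 305–313, (1947).
9. Eiben, E., T. Koana, and M. Wahlström, "Determinantal Sieving", *Proceedings of SODA*, (2024).
10. Eiben, E., T. Koana, and M. Wahlström, "FPT Algorithms over Linear Delta-Matroids with Applications", arXiv:2502.13654, (2025).
11. Fomin, F., S. Gaspers, D. Lokshtanov, and S. Saurabh, "Exact Algorithms via Monotone Local Search", *Journal of the ACM*, 66, (2019).
12. Garey, M., and D. Johnson, *Computers and Intractability*, Freeman, (1979).
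13. Hamming, R., "Error Detecting and Error Correcting Codes", *Bell System Technical Journal*, 29, 147–160, (1950).
14. Koana, T., and S. Kumabe, "Breaking the $2^n$ Barrier for Directed Hamiltonicity", arXiv:2609.39062, (2026).
15. Koana, T., S. Kumabe, and J. Nederlof, "Subexponential-Time Algorithms for $k$-Set Cover and Hamiltonicity via Containers", arXiv:2612.05927, (2026).
16. Lovász, L., "On Determinants, Matchings, and Random Algorithms", *Fundamentals of Computation Theory*, 565–574, (1979).
17. Mahajan, M., and V. Vinay, "Determinant: Combinatorics, Algorithms, and Complexity", *Chicago Journal of Theoretical Computer Science*, (1997).
18. Meyers, C., and A. Schulz, "Integer Equal Flows", *Operations Research Letters*, 37, 245–249, (2009).
19. Nederlof, J., "Bipartite TSP in $O(1.9999^n)$ Time, Assuming Quadratic Time Matrix Multiplication", *Proceedings of STOC*, (2020).
20. Sahni, S., "Computationally Related Problems", *SIAM Journal on Computing*, 3, 262–279, (1974).
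21. Schwartz, J., "Fast Probabilistic Algorithms for Verification of Polynomial Identities", *Journal of the ACM*, 27, 701–717, (1980).
22. Shepardson, F., and R. Marsten, "A Lagrangean Relaxation Algorithm for the Two Duty Period Scheduling Problem", *Management Science*, 26, 274–281, (1980).
23. "Integer Programming in Deterministic Singly Exponential Time", arXiv:2612.22721, (2026).
24. "A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences", arXiv:2612.34699, (2026).
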